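# Disjoint KKT Multipliers in Convex Multiobjective Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bigi and Castellani characterized the points of a multiobjective program at which the KKT multipliers are unique. We ask how far from unique they are forced to be. Consider differentiable convex programs in $n$ variables with a Slater point and bounded level sets. Let $L(r,n)$ be the least number of objectives that forces some vector minimum point to have $r$ multipliers supported on pairwise disjoint sets of objectives. We prove that, as $n\to\infty$, the ratio $L(r,n)/n$ tends to $r-1$ if $r$ is a prime power and to $r$ for every other $r\ge2$. The prime power case follows from the topological Tverberg theorem. The main step is a construction, for the other values of $r$, of $(r-o(1))n$ strongly convex polynomial objectives with no such point. For these $r$ and suitable large $n$, we also show that Tverberg's bound $(r-1)(n+1)+1$, which is valid for squared Euclidean distances, fails for quadratic objectives with Hessians arbitrarily close to the identity.

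**Keywords:** Multiobjective programming; nonuniqueness of KKT multipliers; Tverberg type theorems.

## 1 Introduction

This note deals with the program

$$\min_{\operatorname{int}\mathbb R^\ell_+} f(x)\quad\text{subject to}\quad x\in X:=\{x\in\mathbb R^n:\ g(x)\le0,\ h(x)=0\},\tag{1}$$

where $f$, $g$, $h$ are differentiable and have $\ell$, $m$, $p$ components. Write $[r]:=\{1,\dots,r\}$, and let $K$ be the index set of the objectives. A point $\bar x\in X$ is a *vector minimum point* if no $x\in X$ has $f_k(x)<f_k(\bar x)$ for every $k\in K$.

We call (1) a *convex program* when

- the $f_k$ and $g_i$ are convex and $h$ is affine;
- some $x_0$ satisfies $g(x_0)<0$ and $h(x_0)=0$;
- the sets $\{x\in X: f_k(x)\le c\}$ are bounded for all $k\in K$ and $c\in\mathbb R$.

The elements of $\Delta(K):=\{\theta\in\mathbb R^K_+:\sum_k\theta_k=1\}$ are called *weights*. The set $M_+(\bar x)$ of KKT multipliers at $\bar x\in X$ consists of the triples $(\theta,\lambda,\mu)\in\Delta(K)\times\mathbb R^m_+\times\mathbb R^p$ such that

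$$\sum_k\theta_k\nabla f_k(\bar x)+\sum_i\lambda_i\nabla g_i(\bar x)+\sum_j\mu_j\nabla h_j(\bar x)=0,\qquad\lambda\cdot g(\bar x)=0.\tag{2}$$

In a convex program, a weight $\theta$ extends to an element of $M_+(\bar x)$ if and only if $\bar x$ minimizes $\theta\cdot f$ on $X$. In that case $\bar x$ is a vector minimum point.

Bigi and Castellani [3] proved that $M_+(\bar x)$ is a singleton exactly when their strict Mangasarian–Fromovitz regularity condition $(SMFRC)$ holds. Their proof first shows that the condition confines all the supports $K_+(\theta):=\{k:\theta_k>0\}$ inside a given one. We study the opposite extreme.

**Definition 1.1** Weights, or KKT multipliers, are *disjoint* when their sets $K_+(\theta)$ are pairwise disjoint. For $r\ge2$, let $L(r,n)$ be the least $\ell$ such that every convex program with $n$ variables and at least $\ell$ objectives has a point with $r$ disjoint multipliers.

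Such a point exists exactly when the objectives can be split into $r$ groups that have a common vector minimum point.

**Example 1.1** Let $X=\mathbb R^n$ and $f_k(x)=\frac12\|x-q_k\|^2$. System (2) reads $\bar x=\sum_k\theta_kq_k$. By Tverberg's theorem [15], a point with $r$ disjoint multipliers exists whenever $\ell\ge(r-1)(n+1)+1$, for every $r$.

Now let the $q_k$ be the vertices of an $n$-simplex, each repeated $r-1$ times. If $\bar x$ has a positive barycentric coordinate at some vertex, every multiplier at $\bar x$ uses a copy of that vertex. Hence no point has $r$ disjoint multipliers, and $L(r,n)\ge(r-1)(n+1)+1$.

One might expect the same count to hold for all convex objectives. It does so in every dimension only when $r$ is a prime power.

**Theorem 1.1** *Let $r\ge2$.*

*(a) If $r$ is a prime power, then $L(r,n)=(r-1)(n+1)+1$ for all $n\ge1$.*

*(b) If $r$ is not a prime power, then for all $n\ge2$*

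$$rn\left(1-\frac4{\sqrt{\log_2n}}\right)<L(r,n)\le r(n+1).$$

Thus four, five, six and seven disjoint multipliers are forced by about $3n$, $4n$, $6n$ and $6n$ objectives, respectively. The value $L(2,n)=n+2$ is the first number of objectives for which no convex program satisfies $(SMFRC)$ at all its vector minimum points.

Part (a) is a direct consequence of the topological Tverberg theorem [2, 12, 16]. The upper bound in (b) has a counterpart for arbitrary continuous maps, conjectured in [5] and announced in the preprint [7]. We do not use that statement, since a short direct proof is available for convex programs. Related Tverberg type theorems for convex sets and hyperplanes are in [8, 13].

The main contribution is the lower bound in (b). When $r$ is not a prime power, the topological Tverberg theorem fails in high dimension [5, 6, 9, 12]. Avvakumov, Karasev and Skopenkov [1] obtained continuous maps $\Delta(K)\to\mathbb R^n$ that identify no $r$ disjoint weights, with $\ell\sim\big(r-1+\frac1{r+1}\big)n$. These results give no lower bound for $L(r,n)$. The map $\theta\mapsto\operatorname{argmin}\theta\cdot f$ of a strictly convex program has convex fibres, and the Whitney trick behind those examples gives no such control. We replace that trick by an argument on covering spaces, which also raises the coefficient to $r$. The only deep input is a theorem of [1] on equivariant maps.

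## 2 Existence of disjoint multipliers

The next lemma puts a price on each objective that is used twice and perturbs the prices generically. This device is adapted from the proof of the colourful Carathéodory theorem by Meunier, Mulzer, Sarrabezolles and Stein [11].

**Lemma 2.1** *Let $C\subset\mathbb R^n$ be nonempty, compact and convex, let $v_k:C\to\mathbb R^n$, $k\in K$, be continuous, and let $\ell\ge r(n+1)$. Then there are $\bar x\in C$ and disjoint weights $\theta^1,\dots,\theta^r$ such that*

$$\sum_k\theta^j_k\,v_k(\bar x)\cdot(x'-\bar x)\ge0\qquad\text{for all }x'\in C,\ j\in[r].$$

**Proof.** Fix $\varepsilon>0$ and polynomial maps $v_k^\varepsilon$ within $\varepsilon$ of $v_k$ on $C$. Given a set $P\subseteq[r]\times K$ with $2\ell$ elements, consider the system

$$\eta_{jk}+w_k+z_j\cdot v^\varepsilon_k(x)=\gamma_j,\qquad(j,k)\in P,\tag{3}$$

in the unknowns $x\in\mathbb R^n$, $w\in\mathbb R^K$, $\gamma\in\mathbb R^r$ and $z_1,\dots,z_r\in\mathbb R^n$ with $\sum_jz_j=0$. Subtracting a common constant from all $w_k$ and $\gamma_j$, we may require $\gamma_1=0$. This leaves

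$$n+\ell+(r-1)+(r-1)n=\ell+r(n+1)-1<2\ell$$

parameters. Hence (3) is solvable only for a null set of matrices $\eta$. Choose $\eta\in(0,\varepsilon)^{[r]\times K}$ so that it is unsolvable for every $P$.

On $Z:=C\times\Delta(K)^r$ define

$$y_j:=\sum_k\theta^j_kv^\varepsilon_k(x),\qquad\bar y:=\frac1r\sum_jy_j,\qquad z_j:=y_j-\bar y.$$

Let $w_k$ be the second largest of $\theta^1_k,\dots,\theta^r_k$, and let $G_{jk}$ be the left side of (3). The field $\Phi:=(\bar y,G)$ is continuous on $Z$. By Brouwer's theorem, the map $\zeta\mapsto\operatorname{proj}_Z(\zeta-\Phi(\zeta))$ has a fixed point. At that point

$$\bar y\cdot(x'-x)\ge0\quad(x'\in C),\qquad\theta^j_k>0\ \Longrightarrow\ G_{jk}=\min_{k'}G_{jk'}.\tag{4}$$

By the choice of $\eta$, fewer than $2\ell$ of the numbers $\theta^j_k$ are positive. So $w_{k_0}=0$ for some $k_0$. Using $\sum_jz_j=0$ and (4), we get

$$\sum_kw_k^2+\sum_j\|z_j\|^2\le\sum_{j,k}\theta^j_kG_{jk}\le\sum_jG_{jk_0}=\sum_j\eta_{jk_0}\le r\varepsilon.$$

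Let $\varepsilon\to0$ along a sequence for which the fixed points converge. In the limit $w=0$, so the weights are disjoint. Also $y_j=\bar y$ for all $j$, and (4) gives the required inequalities. □

The topological Tverberg theorem [2, 12, 16] states that, if $r$ is a prime power and $\ell\ge(r-1)(n+1)+1$, then every continuous map $\Delta(K)\to\mathbb R^n$ takes the same value at some $r$ disjoint weights.

**Theorem 2.1** *A convex program has a point with $r$ disjoint multipliers if $\ell\ge r(n+1)$, or if $r$ is a prime power and $\ell\ge(r-1)(n+1)+1$.*

**Proof.** Take a closed ball whose interior contains all the sets $\{x\in X:f_k(x)\le f_k(x_0)\}$, and let $C$ be its intersection with $X$. A minimizer of $\theta\cdot f$ on $C$ lies in one of those sets, so by convexity it minimizes $\theta\cdot f$ on $X$. It therefore suffices to find $r$ disjoint weights with a common minimizer on $C$.

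In the first case, apply Lemma 2.1 to the gradients $\nabla f_k$, which are continuous by convexity. In the second case, apply the topological Tverberg theorem to the continuous map $\theta\mapsto\operatorname{argmin}_C(\theta\cdot f+\varepsilon\|\cdot\|^2)$ and let $\varepsilon\to0$ along a convergent subsequence. Disjointness is a closed condition, so it is preserved. □

Together with Example 1.1, this proves part (a) of Theorem 1.1 and the upper bound in (b).

## 3 Convex programs without disjoint multipliers

From now on $r$ is not a prime power and $X=\mathbb R^n$. We first construct a polynomial map on $\Delta(K)$ that identifies no $r$ disjoint weights, and then turn it into a convex program.

The map has three groups of coordinates. The first forces $r$ disjoint weights with a common image to have equal coefficients, as in [14, 4]. The second leaves only a bounded number of candidate supports for each vector of coefficients. The third excludes all these candidates. For double points, the idea of separating coincidences by extra coordinates obtained from an equivariant map is familiar; see [10].

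Fix integers $s,u\ge1$ and put

$$N:=su,\qquad K:=[N]\times[r],\qquad d:=2^{4s^2},\qquad T:=\Delta([N]).$$

It is essential that $d$ does not depend on $u$. The set $\{i\}\times[r]$ is the $i$-th *class*, and $i(k)$ denotes the class of $k\in K$. For $t\in T$, let $S(t):=\{i:t_i>0\}$ and $K(t):=S(t)\times[r]$.

For a family of vectors $a=(a_k)_{k\in K}$ and a map $\tau:[N]\to[r]$, set

$$D(t,\tau,a):=\sum_it_i\Big(a_{i,\tau(i)}-\frac1r\sum_{c\in[r]}a_{i,c}\Big).$$

Only the restriction of $\tau$ to $S(t)$ matters. We call this restriction a *transversal at $t$* and identify it with its graph, a subset of $K(t)$. With $\omega_\tau:=\mathbf 1_\tau-\frac1r\mathbf 1_{K(t)}\in\mathbb R^K$, we have

$$D(t,\tau,a)=\sum_kt_{i(k)}\,\omega_\tau(k)\,a_k.$$

**Lemma 3.1** *There are vectors $a_k\in\mathbb R^u$, $k\in K$, with the following properties. Call a transversal $\tau$ at $t$ balanced if $D(t,\tau,a)=0$. Then, for every $t\in T$,*

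*(i) the vectors $\omega_\tau$ of the balanced transversals span a space of dimension at most $s-1$;*

*(ii) two distinct balanced transversals differ in more than $u$ classes.*

**Proof.** Fix a support $S$ and $s$ transversals on it whose vectors $\omega_\tau$ are linearly independent. For each $t$ with $S(t)=S$, requiring all of them to be balanced imposes $su=N$ independent linear equations on $a$. The pairs $(t,a)$ that satisfy them form a smooth manifold of dimension at most $(N-1)+u|K|-N<u|K|$. Its projection to the space of families $a$ is null. There are finitely many choices of $S$ and of the transversals, so (i) holds for almost every $a$.

For almost every $a$, any $u$ or fewer vectors $a_{i,c}-a_{i,c'}$, with $c\ne c'$ and taken from distinct classes, are linearly independent. Subtracting the equations of two balanced transversals then gives (ii). □

We fix such a family $a$. Let $\Sigma_M$ denote the symmetric group on $[M]$. The following result is proved in [1].

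**Theorem 3.1** *Let $M\ge2$ not be a prime power, and let $Y$ be a finite simplicial complex, of any dimension, with a free simplicial action of $\Sigma_M$. Then there is a continuous equivariant map*

$$Y\to(\mathbb R^2)^M\setminus\{(y,\dots,y):y\in\mathbb R^2\},$$

*where $\Sigma_M$ permutes the factors.*

Below, a *covering* is a covering space of constant finite degree over a metric space, which is trivial over each member of some finite open cover. A *subcovering* is an open and closed subset of constant degree. It is again a covering in this sense, because the set of selected sheets is locally constant in each trivialization.

**Lemma 3.2** *Let $E\to B$ be a covering of degree $M$, where $1\le M\le2^\sigma$ and $\sigma\ge0$ is an integer. Then $B$ is a union of at most $2^{\sigma(\sigma+3)/2}$ open sets, over each of which $E$ has a subcovering whose degree is not divisible by $r$.*

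**Proof.** We use induction on $\sigma$. If $r$ does not divide $M$, and in particular if $\sigma=0$, take $E$ itself. Otherwise $M$ is not a prime power.

Take finitely many trivializations $\varphi_\alpha:E_t\to[M]$ and a subordinate partition of unity $\rho_\alpha$. Consider the space of pairs $(t,\pi)$, where $t\in B$ and $\pi:[M]\to E_t$ is a bijection. The formula

$$(t,\pi)\mapsto\sum_\alpha\rho_\alpha(t)\,(\varphi_\alpha\circ\pi)$$

maps this space equivariantly to a finite join $\Sigma_M*\dots*\Sigma_M$, on which $\Sigma_M$ acts freely. Composing with the map of Theorem 3.1, we obtain continuous functions $\psi_1,\dots,\psi_M$ with values in $\mathbb R^2$. They are never all equal, and $\psi_j(t,\pi\circ\chi)=\psi_{\chi(j)}(t,\pi)$ for $\chi\in\Sigma_M$. Hence $\zeta(\pi(j)):=\psi_j(t,\pi)$ defines a continuous map $\zeta:E\to\mathbb R^2$ that is constant on no fibre.

For $e\in\{1,2\}$ and $1\le j<M$, let $U_{e,j}$ be the set of those $t$ for which the $j$-th largest value of the component $\zeta_e$ on $E_t$ strictly exceeds the $(j+1)$-th. These sets are open, they cover $B$, and there are fewer than $2^{\sigma+1}$ of them. Over $U_{e,j}$, the $j$ points with the largest values form a subcovering, and so do the remaining points. One of the two has degree between $1$ and $2^{\sigma-1}$. Applying the induction hypothesis to it gives at most

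$$2^{\sigma+1}\cdot2^{(\sigma-1)(\sigma+2)/2}=2^{\sigma(\sigma+3)/2}$$

open sets in total. □

We can now construct the third group of coordinates.

**Lemma 3.3** *There are polynomial maps $b_k:\mathbb R^N\to\mathbb R^d$, $k\in K$, such that $D(t,\tau,b(t))\ne0$ for every $t\in T$ and every balanced transversal $\tau$ at $t$.*

**Proof.** *Step 1: atoms.* Call two elements of $K(t)$ equivalent if they belong to the same balanced transversals at $t$. The equivalence classes are the *atoms at $t$*. Every balanced transversal is a union of atoms.

Let $e_1(t):=\lceil|S(t)|/u\rceil\in[s]$, let $e_2(t)$ be the number of balanced transversals, and let $e_3(t)$ be the number of atoms. The vectors $\omega_\tau$ take only two values on $K(t)$. By Lemma 3.1(i), those of the balanced transversals are determined by a common set of at most $s-1$ coordinates, so $e_2(t)\le2^{s-1}$. Likewise, the atom of $k$ is determined by the values at $k$ of a basis chosen among these vectors, so $e_3(t)\le2^{s-1}$. Thus $(e_1,e_2,e_3)$ has at most $2^{3s}$ level sets.

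*Step 2: local behaviour.* Fix $t$ and let $t'$ be sufficiently close to it. Then $S(t)\subseteq S(t')$. By continuity of $D$, every balanced transversal at $t'$ restricts to a balanced transversal at $t$. This has the following consequences.

- We have $e_1(t')\ge e_1(t)$.
- If $e_1(t')=e_1(t)$, then $|S(t')\setminus S(t)|<u$. By Lemma 3.1(ii), restriction is injective, so $e_2(t')\le e_2(t)$.
- If also $e_2(t')=e_2(t)$, restriction is bijective. The two equivalence relations then agree on $K(t)$, so $e_3(t')\ge e_3(t)$.
- If also $e_3(t')=e_3(t)$, every atom at $t'$ contains exactly one atom at $t$.

A level set of a semicontinuous integer valued function is locally closed. Applying this three times shows that each level set $B$ of $(e_1,e_2,e_3)$ is locally closed in $T$.

*Step 3: the covering of atoms.* Fix such a set $B$, let $M$ be the value of $e_3$ on it, and put

$$E:=\{(t,A):\ t\in B,\ A\text{ is an atom at }t\}.$$

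For $k\in K$, sending $t$ to the atom of $k$ defines a section over the open subset $\{t\in B:k\in K(t)\}$ of $B$. By Step 2, two such sections agree on an open and closed subset of their common domain. Give $E$ the topology in which these sections are open embeddings.

For each $M$-tuple in $K$, the set of $t\in B$ at which its entries represent the $M$ atoms is open in $B$, and $E$ is trivial over it. So $E\to B$ is a covering of degree $M\le2^{s-1}$.

Apply Lemma 3.2 with $\sigma=s-1$ to each $B$. We obtain a cover of $T$ by at most $2^{3s}\cdot2^{s^2}\le d$ locally closed sets $U$. Over each of them there is a subcovering $O$ whose degree $M_O$ is not divisible by $r$.

*Step 4: one coordinate for each $U$.* For $t\in U$ define

$$\beta_k(t):=\frac{t_{i(k)}}{\sum_{k'\in A}t_{i(k')}^2}\quad\text{if }k\in A\in O_t,\qquad\beta_k(t):=0\quad\text{otherwise}.$$

These functions are continuous on $U$. Indeed, for $t'\in U$ near $t$, the atoms of $O_{t'}$ are those that contain atoms of $O_t$. As $t'\to t$, the denominators converge to their positive values at $t$, and $t'_{i(k)}\to0$ for every $k\notin K(t)$.

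We have $\sum_{k\in A}t_{i(k)}\beta_k(t)=1$ for each $A\in O_t$. Therefore, for $t\in U$ and $\tau$ balanced at $t$,

$$D(t,\tau,\beta(t))=\#\{A\in O_t:A\subseteq\tau\}-\frac{M_O}r\ne0,\tag{5}$$

because $M_O/r$ is not an integer.

The set $U$ is closed in some open set $V\subseteq T$, so Tietze's theorem extends $\beta$ to $V$. Let $\phi:T\to[0,1]$ be continuous and positive exactly on $V$. Then $\phi\beta/(1+\|\beta\|)$, extended by zero, is continuous on $T$. On $U$ it is a positive multiple of $\beta$, so the nonvanishing in (5) persists.

Using these functions as coordinates, and adding zero coordinates if needed, we get continuous maps $b_k:T\to\mathbb R^d$ with the required property. The pairs $(t,\tau)\in T\times[r]^N$ with $D(t,\tau,a)=0$ form a compact set. Hence the property survives a sufficiently close uniform approximation by polynomials. □

For $\theta\in\Delta(K)$, define $t(\theta)\in T$ by $t_i(\theta):=\sum_c\theta_{i,c}$, and put

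$$F(\theta):=\Big(t(\theta),\ \sum_k\theta_ka_k,\ \sum_k\theta_kb_k(t(\theta))\Big)\in\mathbb R^{N+u+d}.$$

**Lemma 3.4** *The map $F$ does not take the same value at $r$ disjoint weights.*

**Proof.** Suppose that it does so at $\theta^1,\dots,\theta^r$, and let $t$ be the common value of $t(\theta^j)$. For $i\in S(t)$, each of the $r$ disjoint supports meets the $i$-th class, which has $r$ elements. So each support contains exactly one element of that class, with weight $t_i$. The supports are therefore transversals $\tau_1,\dots,\tau_r$ that partition $K(t)$.

The $r$ vectors $\sum_k\theta^j_ka_k$ coincide, so they equal their mean, which is $\frac1r\sum_kt_{i(k)}a_k$. Thus $\tau_1$ is balanced. The same argument applied to the last coordinates gives $D(t,\tau_1,b(t))=0$, contrary to Lemma 3.3. □

**Theorem 3.2** *Let $r$ not be a prime power, let $s,u\ge1$, and let $n\ge(s+1)u+2^{4s^2}$. There are $rsu$ strongly convex polynomials on $\mathbb R^n$ such that the unconstrained program (1) has no point with $r$ disjoint multipliers.*

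**Proof.** We may assume $n=N+u+d$, since further variables can be included by adding the sum of their squares to every objective. Write $x=(y,z)\in\mathbb R^{N+u}\times\mathbb R^d$, and regard $b_k$ as a function of $y$ through its first $N$ coordinates. Let $\hat a_k\in\mathbb R^{N+u}$ be the $i(k)$-th unit vector of $\mathbb R^N$ followed by $a_k$.

For an integer $\gamma\ge1$, the Hessian of $(1+\|x\|^2)^\gamma$ is at least $2\gamma(1+\|x\|^2)^{\gamma-1}I$. Hence, for large $\gamma$ and $c$, all the polynomials

$$P_k(x):=c(1+\|x\|^2)^\gamma-z\cdot b_k(y)$$

are convex. For $0<\delta\le1$, put

$$f_k(x):=\tfrac12\|x\|^2-\hat a_k\cdot y+\delta P_k(x).$$

These functions are strongly convex with modulus $1$. System (2) becomes

$$y=\sum_k\theta_k\hat a_k-\delta\sum_k\theta_k\nabla_yP_k(x),\tag{6}$$

$$\big(1+2\delta c\gamma(1+\|x\|^2)^{\gamma-1}\big)\,z=\delta\sum_k\theta_kb_k(y).\tag{7}$$

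By strong convexity, a solution satisfies $\|x\|\le\|\sum_k\theta_k\nabla f_k(0)\|$, which is bounded uniformly in $\theta$ and $\delta$.

Suppose that, for a sequence $\delta\to0$, some point has $r$ disjoint multipliers $\theta^1,\dots,\theta^r$. By (7), $\sum_k\theta^j_kb_k(y)$ does not depend on $j$. Pass to a subsequence along which the points and the weights converge. The limit weights are disjoint and retain this property, and (6) gives $y=\sum_k\theta^j_k\hat a_k$ for every $j$. So they have the same image under $F$, contrary to Lemma 3.4. Thus every sufficiently small $\delta$ gives the required program. □

**Proof of the lower bound in Theorem 1.1(b).** For $n<256$ the bound is negative. For $n\ge256$, take

$$s:=\Big\lfloor\sqrt{(\log_2n)/8}\Big\rfloor\ge1,\qquad u:=\Big\lfloor\frac{n-\sqrt n}{s+1}\Big\rfloor\ge1.$$

Then $2^{4s^2}\le\sqrt n$, and Theorem 3.2 gives

$$L(r,n)>rsu\ge r\Big(n-\frac n{s+1}-\sqrt n-s\Big).$$

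Finally, $n/(s+1)\le3n/\sqrt{\log_2n}$ and $\sqrt n+s\le2\sqrt n\le n/\sqrt{\log_2n}$. □

**Remark 3.1** Once $t(\theta)$ is fixed, $F$ is linear in $\theta$. So the topological Tverberg theorem fails, with $(r-o(1))n$ vertices, even for polynomial maps all of whose fibres are convex polytopes.

## 4 Quadratic objectives

By Example 1.1, $(r-1)(n+1)+1$ squared Euclidean distances force $r$ disjoint multipliers for every $r$. This can fail when each objective uses its own Euclidean norm, however close these norms are to one another.

**Theorem 4.1** *Let $r$ not be a prime power and let $e\ge1$ be an integer. There is a dimension $n$ with the following property. For every $\varepsilon>0$ there are $(r-1)(n+1)+e$ objectives*

$$f_k(x)=\tfrac12(x-q_k)^{\mathsf T}A_k(x-q_k),\qquad A_k\succ0,\quad\|A_k-I\|<\varepsilon,$$

*such that the unconstrained program (1) has no point with $r$ disjoint multipliers.*

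**Proof.** Apply the construction of Section 3 with $s=r$ and $u=(r-1)(d+1)+e$. With $n_0:=N+u+d$, we have

$$|K|=r^2u=(r-1)(n_0+1)+e.$$

Let $\mathcal A$ be the set of monomials in $t_1,\dots,t_N$ whose degree is at least $2$ and at most the largest degree of the $b_k$. For each $\alpha\in\mathcal A$, fix a factorization $\alpha=t_{i_\alpha}\alpha'$. Introduce one new variable $x_\alpha$ and a set $K_\alpha$ of $r-1$ new indices. Then $n:=n_0+|\mathcal A|$ and $K':=K\cup\bigcup_\alpha K_\alpha$ satisfy $|K'|=(r-1)(n+1)+e$.

Order the variables as follows: first $y\in\mathbb R^{N+u}$, then the $x_\alpha$ by increasing degree, and last $z\in\mathbb R^d$. For a monomial $t_i$ of degree one, $x_{t_i}$ means $y_i$. Define affine maps $\Lambda_k:\mathbb R^n\to\mathbb R^n$, $k\in K'$, by their components.

- The $y$-component is $\hat a_k$ if $k\in K$, and $0$ otherwise.
- The $\alpha$-component is $x_{\alpha'}$ if $k$ lies in the class $i_\alpha$, it is $1$ if $k\in K_\alpha$, and it is $0$ otherwise.
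- The $z$-component is $b_k$, with each nonconstant monomial $\alpha$ replaced by $x_\alpha$, if $k\in K$, and $0$ otherwise.

Each component depends only on earlier variables. We claim that no $x$ satisfies

$$x=\sum_{k\in K'}\theta^j_k\Lambda_k(x),\qquad j\in[r],\tag{8}$$

with disjoint weights $\theta^j\in\Delta(K')$. Indeed, the $y$-components show that every $\theta^j$ gives the $i$-th class the same total weight $t_i:=y_i$. The $\alpha$-component then reads

$$x_\alpha=t_{i_\alpha}x_{\alpha'}+\sum_{k\in K_\alpha}\theta^j_k.$$

The last sum is thus independent of $j$. It vanishes for some $j$ because $|K_\alpha|=r-1$, so it vanishes for all $j$. Hence all the weights are supported on $K$, and $x_\alpha=\alpha(t)$ by induction on the degree. Now (8) gives $F(\theta^j)=(y,z)$ for all $j$, contrary to Lemma 3.4.

Number the variables $x_1,\dots,x_n$ in the above order, and put

$$f_k(x):=\frac12\sum_{\nu=1}^n\delta^{2\nu}\big(x_\nu-\Lambda_{k,\nu}(x)\big)^2.$$

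After dividing its $\nu$-th equation by $\delta^{2\nu}$, system (2) gives

$$\Big\|x-\sum_k\theta_k\Lambda_k(x)\Big\|\le c\,\delta^2(1+\|x\|),$$

with $c$ independent of $\theta$ and of $\delta\in(0,1]$. The linear part of $x\mapsto x-\sum_k\theta_k\Lambda_k(x)$ is triangular with unit diagonal and bounded entries, so its inverse is bounded uniformly in $\theta$. The solutions of (2) therefore remain bounded as $\delta\to0$. If points with $r$ disjoint multipliers existed for a sequence $\delta\to0$, a limit would solve (8). So there are none for small $\delta$.

Finally, use the coordinates $\xi_\nu:=\delta^\nu x_\nu$, which does not change the multipliers. In them $f_k=\frac12\|(I-R_k)(\xi-q_k)\|^2$ for suitable points $q_k$, where $R_k$ is strictly lower triangular with entries $O(\delta)$. The matrices $A_k:=(I-R_k)^{\mathsf T}(I-R_k)$ are positive definite and tend to $I$ as $\delta\to0$. □

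**Remark 4.1** The dimensions in Theorems 3.2 and 4.1 are very large, and we have not tried to reduce them. When $r$ is not a prime power, Theorem 1.1 determines the leading term of $L(r,n)$ but not its exact value.
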